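# On the Price of Linearity for Source Codes over Tree-Structured Broadcast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lossless source coding when one encoder describes correlated memoryless sources over a finite field to several receivers, through noiseless links whose audiences are nested or disjoint. We ask by what factor all link rates must grow when the encoder is required to be linear. Over all sources with finite vector alphabets, and all such networks in which a receiver hears at most $L$ links, the worst-case factor is exactly $c_L$, where $c_1=1$ and $c_{L+1}=1/(1-e^{-1/c_L})$. This holds over every finite field. The factor is $e/(e-1)$ for Gray-Wyner networks with arbitrarily many receivers, and it grows like $L/2$.

For the two-receiver Gray-Wyner network, the worst-case factor is $8/7$. When each of the two sources is a single bit, we determine the entire rate region of linear encoders. It is strictly smaller than the Gray-Wyner region for every dependent pair with full support.

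# 1 Introduction

Linear encoders lose nothing in point-to-point lossless compression or in Slepian-Wolf coding [2, 3]. Ray et al. [1] build a common framework for source, channel and network coding on this fact. They extend it to broadcast system source codes, in which one encoder serves several receivers through shared and private links, and they present their Theorem 18 as establishing that linear codes are optimal there too. That theorem is an achievability result. It leaves open how far linear codes can be from the best codes.

A simple example shows the difficulty. Let $A$, $B$ and $C$ be long, independent, uniform packets of unit entropy. The first source is a random linear mixture of $A$ and $C$, and the second is a random linear mixture of $B$ and $C$. A short header identifies the mixtures. An encoder that reads the header can send $C$ on a common link and $A$ and $B$ on private links, at rates close to $(1,1,1)$. A linear encoder must apply the same matrix to the payload whatever the header says. We show that, for a suitable family of mixtures, it needs asymptotically $8/7$ times these rates, at every blocklength.

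In this paper, we determine how large this loss can be when the links form a tree. Define

$$c_1=1,\qquad c_{L+1}=\frac{1}{1-e^{-1/c_L}}. \tag{1}$$

Thus $c_2\approx1.582$, $c_3\approx2.134$ and $c_4\approx2.673$. For trees of depth $L$, we construct linear codes that come within a factor $c_L$ of the cut-set bound for every source. We then construct trees and sources showing that no smaller factor suffices for linear codes to match nonlinear ones. Since $c_L\to\infty$, the loss for broadcast system source codes is unbounded.

The loss is not confined to sources with headers. For two correlated bits and two receivers, we show that no linear code improves on time-sharing among four elementary schemes.

Section 2 defines the network and its rate regions. Section 3 reviews earlier work and states the results we use. Sections 4 and 5 treat two-receiver networks and general trees, respectively, and Section 6 concludes.

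# 2 Rate regions for tree-structured broadcast networks

Receivers $1,\dots,K$ are the leaves of a rooted tree. Each vertex $v$ represents a noiseless link of rate $R_v\ge0$ from the encoder to every leaf at or below $v$. The *depth* of the tree is the largest number of links heard by one receiver. We write $v^-$ for the parent of $v$ and $0$ for the root. Depth two gives the Gray-Wyner network, with one common link and $K$ private links.

The encoder observes $n$ i.i.d. copies of $U=(U_1,\dots,U_K)$, where $U_k\in\mathbb F_q^{d_k}$. Receiver $k$ must recover $U_k^n$ with error probability tending to zero. A component wanted by several receivers is included in each of their sources. We write $U_T=(U_k)_{k\in T}$, and logarithms are to base $q$.

We compare four regions.

- The *optimal region* $\mathcal R_{\rm opt}$ is the closure of the set of achievable rate vectors.

- The *linear region* $\mathcal R_{\rm lin}$ is defined in the same way, except that link $v$ must carry $A_vU^n$ for a matrix $A_v$ over $\mathbb F_q$ with $\lceil nR_v\rceil$ rows. The matrix may combine all sources and all times. Decoders are unrestricted.

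- For a nondecreasing set function $h$ with $h(\emptyset)=0$, the *cut-set region* $\mathcal R_{\rm cut}(h)$ consists of all $R\ge0$ such that, for every set $T$ of receivers,
$$h(T)\le\sum_{v\text{ heard by some }k\in T}R_v .$$

- A *plan* assigns to each vertex $v$ a set $T_v$ of receivers, with $T_{v^-}\subseteq T_v$ and with $k\in T_k$ for each leaf $k$. Its rates are $r_v=h(T_v)-h(T_{v^-})$, where $T_{0^-}=\emptyset$. The *plan region* $\mathcal R_{\rm plan}(h)$ consists of all vectors that dominate a convex combination of the rate vectors of plans. It is closed and convex.

When $h$ is omitted, we mean $h(T)=H(U_T)$.

**Lemma 1** *For every tree and source, $\mathcal R_{\rm plan}\subseteq\mathcal R_{\rm lin}\subseteq\mathcal R_{\rm opt}\subseteq\mathcal R_{\rm cut}$.*

*Proof:* To implement a plan, let link $v$ carry a linear Slepian-Wolf description of $U^n_{T_v}$ for a decoder that knows $U^n_{T_{v^-}}$ (see Section 3.2). Each receiver decodes from the root down. Time-sharing preserves linearity, which gives the first inclusion. The second is immediate, and the third follows from Fano's inequality. □

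The *price of linearity* of a class of trees is the infimum of all $\kappa$ such that $\kappa\mathcal R_{\rm opt}\subseteq\mathcal R_{\rm lin}$ for every tree in the class, all dimensions $d_k$ and every source distribution.

# 3 Background and Preliminaries

## 3.1 Background

Gray and Wyner [4] find $\mathcal R_{\rm opt}$ for two receivers. Wyner's common information [5] is the least common rate at which the total rate equals the joint entropy. Xu, Liu and Chen [6] treat one common link and many receivers, and Zhao and Effros [7] allow a link to each subset of receivers. The closest work on linear codes for these networks is the achievable region of [1].

Linear encoders are known to be suboptimal in other source coding problems. For lossy compression of a Bernoulli source under Hamming distortion, Wu [8] extends a result of Ancheta and shows that they cannot beat time-sharing. Girish, Cung and Telatar [9] prove related results for binary distributed hypothesis testing. Erez, Ordentlich and Shamai [10] compare the fractions of capacity that a linear code attains on different channels. Our Lemma 3 is in the spirit of these works.

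In network coding, Dougherty, Freiling and Zeger [11] show that linear codes are insufficient, and Blasiak, Kleinberg and Lubetzky [12] obtain polynomial gaps. Those examples use interior coding nodes or side information. Our networks have neither, and the encoder sees every source.

Several ingredients of our proofs are borrowed. The first step in the proof of Lemma 3 is the argument that the binary symmetric channel is the least capable symmetric channel of a given capacity [13]. The second is a strong data processing inequality in the sense of Ahlswede and Gács [14]. Packets with mixing headers come from Chou, Wu and Jain [15]. The rank estimate in Appendix 2 is a finite-field version of the generic rank formula for matrix spaces spanned by rank-one matrices [16], and the monotonicity argument there is that of Topkis [17].

## 3.2 Preliminaries

Let $\mathcal H(p)$ denote the binary entropy function, with inverse taking values in $[0,1/2]$, and let $p*\epsilon=p(1-\epsilon)+(1-p)\epsilon$. We use three published results.

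- *Linear Slepian-Wolf coding* [2, 3]. Let $(X,Y)$ be an i.i.d. finite source with $X\in\mathbb F_q^d$. Linear maps of $X^n$ at any rate above $H(X|Y)$ allow a decoder that knows $Y^n$ to recover $X^n$ with vanishing error probability.

- *Gray-Wyner achievability* [4]. For the two-receiver network and any finite random variable $V$, we have $(I(U_1,U_2;V),H(U_1|V),H(U_2|V))\in\mathcal R_{\rm opt}$.

- *Mrs. Gerber's lemma* [18], with $q=2$. The function $m_\epsilon(u)=\mathcal H(\mathcal H^{-1}(u)*\epsilon)$ is convex on $[0,1]$. If $Z\in\mathbb F_2^n$ is independent of i.i.d. Bernoulli($\epsilon$) noise $N$, then $H(Z+N)\ge n\,m_\epsilon(H(Z)/n)$.

# 4 Two-Receiver Networks

In this section there is a common link of rate $R_0$ and two private links of rates $R_1$ and $R_2$. Put
$$a=H(U_1|U_2),\qquad b=H(U_2|U_1),\qquad \iota=I(U_1;U_2).$$
The slacks in the three cut-set bounds are
$$S_1=R_0+R_1-H(U_1),\quad S_2=R_0+R_2-H(U_2),\quad S_{12}=R_0+R_1+R_2-H(U_1,U_2).$$

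## 4.1 The plan region

A plan sends neither source, one source or both sources on the common link. The resulting rate triples are
$$(0,a+\iota,b+\iota),\quad(a+\iota,0,b),\quad(b+\iota,a,0),\quad(a+b+\iota,0,0). \tag{2}$$

**Lemma 2** *The vertices of $\mathcal R_{\rm cut}$ are among the points (2) and $(\iota,a,b)$. If $ab\iota=0$, then $\mathcal R_{\rm plan}=\mathcal R_{\rm cut}$. Otherwise, $\mathcal R_{\rm plan}$ consists of the points of $\mathcal R_{\rm cut}$ that satisfy*
$$\frac{S_1}{b}+\frac{S_2}{a}+\frac{S_{12}}{\iota}\ge1. \tag{3}$$

*Proof:* Setting $R_0$, $R_1$ or $R_2$ to zero gives the vertices (2). Any other vertex has all three slacks zero and equals $(\iota,a,b)$. If $ab\iota=0$, this point already appears in (2).

Otherwise, (3) excludes $(\iota,a,b)$ and holds at the points (2). Equality in (3) meets $\mathcal R_{\rm cut}$ in the triangle spanned by the first three of these points, so no new vertex is created. The resulting polyhedron lies in the nonnegative orthant and is closed under increasing any rate. It therefore equals $\mathcal R_{\rm plan}$. □

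## 4.2 Linear source codes for binary sources

The converse rests on the following lemma. It says that side information removes no larger a fraction of the entropy of a linear function than of a single source bit.

**Lemma 3** *Let $(X_j,Y_j)$, $j=1,\dots,n$, be i.i.d., with $X_j\in\mathbb F_2$ and $Y_j$ finite. For every matrix $A$ over $\mathbb F_2$ with $n$ columns,*
$$H(X)\,H(AX^n|Y^n)\ge H(X|Y)\,H(AX^n).$$

*Proof:* See Appendix 1. □

**Theorem 1** *For the two-receiver Gray-Wyner network and every distribution of $(U_1,U_2)$ on $\mathbb F_2\times\mathbb F_2$, we have $\mathcal R_{\rm lin}=\mathcal R_{\rm plan}$.*

*Proof:* By Lemmas 1 and 2, it suffices to prove (3) when $ab\iota>0$. Let the common link carry $W=AU_1^n+BU_2^n$, and set
$$\alpha=H(W|U_2^n)=H(AU_1^n|U_2^n),\qquad \beta=H(W|U_1^n)=H(BU_2^n|U_1^n).$$
Lemma 3 gives
$$H(W)\le H(AU_1^n)+H(BU_2^n)\le(1+\iota/a)\alpha+(1+\iota/b)\beta .$$
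Up to terms $o(n)$, we have $nR_0\ge H(W)$ and, by Fano's inequality, $nR_k\ge H(U_k^n|W)$. Hence, to the same accuracy, $nS_1\ge\beta$, $nS_2\ge\alpha$ and
$$nS_{12}\ge n\iota+\alpha+\beta-H(W)\ge\iota\,(n-\alpha/a-\beta/b).$$
These three inequalities yield (3) as $n\to\infty$. □

**Corollary 1** *Let $U_1$ and $U_2$ be dependent bits with all four joint probabilities positive. The least common rate at which linear codes attain total rate $H(U_1,U_2)$ is $\min\{H(U_1),H(U_2)\}$. Moreover, $\mathcal R_{\rm lin}\ne\mathcal R_{\rm opt}$.*

*Proof:* If $S_{12}=0$, then (3) gives $R_0=\iota+S_1+S_2\ge\iota+\min\{a,b\}$. One of the points (2) attains this value.

Now assume $H(U_1)\le H(U_2)$. For small $\epsilon>0$ we can write $U_1=V+N$, with $N$ Bernoulli($\epsilon$) and independent of $(V,U_2)$. Indeed, solving for the distribution of $(V,U_2)$ changes each of the four probabilities by $O(\epsilon)$. The sources are independent given $V$, so the Gray-Wyner point of $V$ has total rate $H(U_1,U_2)$. Its common rate is
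$$H(U_1,U_2)-\mathcal H(\epsilon)-H(U_2|V)=H(U_1)-\mathcal H(\epsilon)+O(\epsilon),$$
which is less than $H(U_1)$ for small $\epsilon$. □

Theorem 1 does not extend to any larger field.

**Example 1:** Let $q\ge3$ and $c\in\mathbb F_q\setminus\{0,1\}$. Let $U_1$ equal $1$ with probability $\epsilon$, $c$ with probability $\eta\epsilon$, and $0$ otherwise. Let $U_2$ be uniform on $\{0,1\}$ when $U_1=1$, and $0$ otherwise. Take $n=2$ and $W=cU_{1,1}+U_{1,2}$.

Apart from pairs of total probability $O(\epsilon^2)$, $W$ confuses only $(1,0)$ with $(0,c)$ and, if $c^2=1$, $(0,1)$ with $(c,0)$. Put $f(y)=(y+\eta)\mathcal H(\eta/(y+\eta))$. As $\epsilon\to0$,
$$\frac{H(U_1^2|W,U_2^2)}{H(U_1^2|W)}\to\frac{f(1/2)}{f(1)},\qquad \frac{H(U_1|U_2)}{H(U_1)}\to\frac{1/2+\eta}{1+\eta}.$$
As $\eta\to0$, these limits tend to $1$ and $1/2$. For suitable $\eta$ and $\epsilon$ the first ratio therefore exceeds the second, which is equivalent to $H(W)>(1+\iota/a)H(W|U_2^2)$. The triple $\frac12(H(W),H(U_1^2|W),H(U_2^2|W))$ then violates (3). It is achieved by linear compression of the $W$ sequence and linear Slepian-Wolf codes on the private links. □

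# 5 Tree Networks

## 5.1 Linear code construction

The following construction draws a random threshold at each vertex. It reveals a set of sources whose entropy is large, relative to that threshold, compared with the link rates available further down.

**Theorem 2** *For every tree of depth at most $L$ and every nondecreasing $h$ with $h(\emptyset)=0$,*
$$c_L\,\mathcal R_{\rm cut}(h)\subseteq\mathcal R_{\rm plan}(h).$$
*In particular, $c_L\mathcal R_{\rm opt}\subseteq\mathcal R_{\rm lin}$ for every source.*

*Proof:* We use induction on $L$. The claim is immediate for a tree with one vertex. Otherwise, let $R\in\mathcal R_{\rm cut}(h)$, and let $\rho(T)$ be the total rate of the non-root links heard by members of $T$. For $0<t\le1$ define
$$F(t)=\max_T\,[\,t\,h(T)-\rho(T)\,],$$
and let $T(t)$ be a maximizer. The function $F$ is continuous, piecewise linear and nonnegative. Its slope is $h(T(t))$ except at finitely many points, and the cut-set bounds give $F(1)\le R_0$.

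For any set $S$, maximality of $T(t)$ and subadditivity of $\rho$ give
$$h_t(S):=h(T(t)\cup S)-h(T(t))\le\frac{\rho(T(t)\cup S)-\rho(T(t))}{t}\le\frac{\rho(S)}{t}.$$
Thus, on each subtree below the root, the rates $R_v/t$ satisfy the cut-set bounds for $h_t$. Apply the induction hypothesis to each subtree, adjoin $T(t)$ to every set in the resulting plans, and assign $T(t)$ to the root. We conclude that $\mathcal R_{\rm plan}(h)$ contains the vector with root rate $h(T(t))$ and other rates $c_{L-1}R_v/t$.

Average these vectors over $t$ uniform on $[t_0,1]$, where $t_0=e^{-1/c_{L-1}}$. By (1), this interval has length $1/c_L$. The average root rate is
$$c_L\,(F(1)-F(t_0))\le c_LR_0,$$
and the average rate of any other link is
$$c_Lc_{L-1}R_v\int_{t_0}^1\frac{dt}{t}=c_LR_v .$$
The last assertion follows from Lemma 1. □

## 5.2 Sources with headers

We now construct sources for which linear codes can do essentially no better than plans.

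An *arrangement* is a collection of subspaces $E_1,\dots,E_K$ of a finite-dimensional space $E$ over the algebraic closure of $\mathbb F_q$. Its *rank function* is $h(T)=\dim E_T$, where $E_T=\sum_{k\in T}E_k$. A *cover of rate $R$* consists of subspaces $C_v\subseteq E$ such that
$$\dim C_v\le R_v\quad\text{for all }v,\qquad E_k\subseteq\sum_{v\text{ heard by }k}C_v\quad\text{for all }k.$$
Let $\mathbf 1$ denote the all-ones vector.

**Theorem 3** *Fix a tree and an arrangement with rank function $h$ and a cover of rate $R$. For arbitrarily large integers $s$, there is a source over $\mathbb F_q$ such that*

*(a) $sR+O(\log s)\mathbf 1\in\mathcal R_{\rm opt}$;*

*(b) every $R'\in\mathcal R_{\rm lin}$ satisfies $\frac1s\big(R'+(K+1)\mathbf 1\big)\in\mathcal R_{\rm plan}(h)$.*

*Proof:* See Appendix 2. □

The code in (a) has blocklength one and makes no errors. The bound in (b) applies to linear codes of arbitrarily large blocklength.

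## 5.3 The price of linearity

It remains to find arrangements on which covers are much cheaper than plans.

**Lemma 4** *For every $L\ge1$ and $\epsilon>0$, there exist a tree of depth $L$, an arrangement with a cover of rate $R$, and weights $\lambda_v>0$ such that $\lambda\cdot R\le1/c_L+\epsilon$, while $\lambda\cdot r\ge1$ for the rate vector $r$ of every plan for its rank function.*

*Proof:* See Appendix 3. □

**Theorem 4** *Over every finite field, the price of linearity for trees of depth at most $L$, with any number of receivers, is exactly $c_L$. Moreover, $c_L\ge(L+1)/2$ and $c_L/L\to1/2$.*

*Proof:* Theorem 2 gives the upper bound. Suppose that $\kappa\mathcal R_{\rm opt}\subseteq\mathcal R_{\rm lin}$ throughout the class, and apply Theorem 3 to the arrangement of Lemma 4. Parts (a) and (b) give
$$\kappa\,\lambda\cdot R+O\!\left(\frac{\log s}{s}\right)\ge1 .$$
Letting $s\to\infty$ and then $\epsilon\to0$ yields $\kappa\ge c_L$.

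Finally, $1/(1-e^{-x})-1/x=\frac12+\frac12\coth(x/2)-1/x$ is at least $1/2$ for $x>0$ and tends to $1/2$ as $x\to0$. Hence $c_{L+1}-c_L$ is at least $1/2$ and tends to $1/2$. □

The same tools settle the example of Section 1.

**Theorem 5** *Over every finite field, the price of linearity for the two-receiver Gray-Wyner network is exactly $8/7$.*

*Proof:* By Lemma 2, for the upper bound it suffices to check (3) at $\frac87(\iota,a,b)$ when $ab\iota>0$. Its left side there is
$$\frac17\left(1+\frac ab+\frac ba+\frac a\iota+\frac\iota a+\frac b\iota+\frac\iota b\right)\ge1 .$$

For the lower bound, take $E_1=\langle e_0,e_1\rangle$ and $E_2=\langle e_0,e_2\rangle$, with $e_0,e_1,e_2$ linearly independent. There is a cover of rate $(1,1,1)$, for which $3R_0+2R_1+2R_2=7$. By (2), every plan has $3r_0+2r_1+2r_2\ge8$. Apply Theorem 3 as before. □

In the model of [1], each set of receivers shares just one source bit. The lower bound of Theorem 4 holds in that model as well, for $L\ge2$. Add $\lceil\log_2\max_kd_k\rceil$ auxiliary receivers directly below the root, each with a private link large enough for the entire source. Assign the coordinates of $U_k$ to distinct sets $\{k\}\cup S$, where $S$ ranges over sets of auxiliary receivers, and make all other source bits constant. The nonlinear code extends to this network, and any linear code for it restricts to a linear code for the original one.

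# 6 Conclusions

On tree-structured broadcast networks, the worst-case cost of linear source encoding is set by the number of links a receiver hears, and it does not depend on the field. It is $e/(e-1)$ with one shared link, and each further level adds at least $1/2$. Time-sharing among Slepian-Wolf descriptions of whole sources attains this worst-case guarantee. For two binary sources, it attains everything that linear codes can.

Our lower bounds concern encoders that are linear in the source as given, as in [1]. They do not apply if nonlinear processing precedes the linear map. We have not determined the price for a fixed number $K\ge3$ of receivers, or for links whose audiences overlap without being nested.

# Appendix 1

**Proof of Lemma 3:**
Let $a_1,\dots,a_n$ be the columns of $A$. Define $G(p_1,\dots,p_n)=H(\sum_jZ_ja_j)$, where the $Z_j$ are independent Bernoulli($p_j$), and put $g(p)=G(p,\dots,p)$. Replacing $p_j$ by $1-p_j$ only translates the sum, so $G$ is a function of $\mathcal H(p_1),\dots,\mathcal H(p_n)$.

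*Step 1: Removing the side information.* Suppose $a_j\ne0$, and condition on the coset of $\{0,a_j\}$ that contains $\sum_{l\ne j}Z_la_l$. This shows that, as a function of $p_j$, $G$ is a constant plus an average of terms $\mathcal H(p_j*\epsilon)$. By Mrs. Gerber's lemma, $G$ is convex in each $\mathcal H(p_j)$ separately. This is trivially true also when $a_j=0$.

Given $Y^n$, the bits $X_j$ are independent. Their conditional entropies are independent random variables with mean $H(X|Y)$. Applying Jensen's inequality one coordinate at a time gives
$$H(AX^n|Y^n)\ge g\big(\mathcal H^{-1}(H(X|Y))\big). \tag{4}$$

*Step 2: A contraction inequality.* Let $\mu_p$ be the i.i.d. Bernoulli($p$) distribution on $\mathbb F_2^n$, and let $J(p)=(1-2p)\mathcal H'(p)$. Fix $0<\delta<p<1/2$ and write $p=\delta*\epsilon$. The slope of $m_\epsilon$ at $\mathcal H(\delta)$ is
$$\omega=(1-2\epsilon)\frac{\mathcal H'(p)}{\mathcal H'(\delta)}=\frac{J(p)}{J(\delta)} .$$
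Let $\nu$ be any distribution on $\mathbb F_2^n$, with mean Hamming weight $w$, and let $\nu'$ be its convolution with $\mu_\epsilon$. Then
$$D(\nu\|\mu_\delta)=n\mathcal H(\delta)-H(\nu)+(w-n\delta)\mathcal H'(\delta),$$
$$D(\nu'\|\mu_p)=n\mathcal H(p)-H(\nu')+(1-2\epsilon)(w-n\delta)\mathcal H'(p).$$
Mrs. Gerber's lemma and the tangent to $m_\epsilon$ give $H(\nu')\ge n\mathcal H(p)+\omega(H(\nu)-n\mathcal H(\delta))$. Therefore
$$D(\nu'\|\mu_p)\le\omega\,D(\nu\|\mu_\delta). \tag{5}$$

*Step 3: Concavity.* Let $P_p$ be the image of $\mu_p$ under $A$, and let $P_p^j$ be its translate by $a_j$. Both are positive on the column space of $A$. At $(p,\dots,p)$, the derivative of the distribution of $\sum_lZ_la_l$ with respect to $p_j$ is $(P_p^j-P_p)/(1-2p)$. Since $P_p^j$ and $P_p$ have equal entropies,
$$\frac{\partial G}{\partial p_j}=\frac{1}{1-2p}\sum_y\big(P_p(y)-P_p^j(y)\big)\log P_p(y)=\frac{D(P_p^j\|P_p)}{1-2p}.$$
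Consequently,
$$\frac{g'(p)}{\mathcal H'(p)}=\sum_j\frac{D(P_p^j\|P_p)}{J(p)}. \tag{6}$$

Apply (5) to $\nu(z)=\mu_\delta(z)P_\delta^j(Az)/P_\delta(Az)$. This distribution has image $P_\delta^j$ under $A$ and satisfies $D(\nu\|\mu_\delta)=D(P_\delta^j\|P_\delta)$. By linearity, $\nu'$ has image $P_p^j$. Data processing gives
$$D(P_p^j\|P_p)\le\frac{J(p)}{J(\delta)}\,D(P_\delta^j\|P_\delta).$$
Thus (6) is nonincreasing in $p$, and the continuous function $g\circ\mathcal H^{-1}$ is concave on $[0,1]$. It vanishes at $0$ and equals $H(AX^n)$ at $H(X)$. Since $H(X|Y)\le H(X)$, concavity and (4) prove the lemma. □

# Appendix 2

**Proof of Theorem 3:**
Choose coordinates on $E$ and bases for all $E_k$ and $C_v$. Their finitely many entries lie in $\mathbb F_{q^s}$ for infinitely many $s$, and ranks do not change under field extension. Fix such an $s$, take the spans over $\mathbb F_{q^s}$, and regard them as spaces over $\mathbb F_q$. From now on, therefore, $\dim E_T=s\,h(T)$ and $\dim C_v\le sR_v$.

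Let $F_k=\mathbb F_q^{s\,h(\{k\})}$, $F=\bigoplus_kF_k$ and $F_T=\bigoplus_{k\in T}F_k$. For a subspace $M\subseteq F$ and $0\le t\le1$, define
$$\sigma_t(M)=\min_T\,[\,ts\,h(T)+\dim M-\dim(M\cap F_T)\,]. \tag{7}$$

### A.2.1 A small family of mixing maps

A *mixing map* is a linear map $\phi:F\to E$ with $\phi(F_k)\subseteq E_k$ for all $k$. Since $\phi(M\cap F_T)\subseteq E_T$, the deficit
$$\Delta(\phi,M)=\sigma_1(M)-\dim\phi(M)$$
is nonnegative.

Choose a mixing map $\phi$ uniformly. If the nonzero components of $w\in F$ are indexed by $T$, then $\phi(w)$ is uniform on $E_T$. Hence
$$\mathbb E\,q^{\Delta(\phi,M)}=q^{\sigma_1(M)-\dim M}\,\mathbb E|M\cap\ker\phi|\le q^{\sigma_1(M)-\dim M}\sum_Tq^{\dim(M\cap F_T)-s\,h(T)}\le2^K .$$

Let $d=\dim F$ and $N=d^2+1$, and draw $\phi_1,\dots,\phi_N$ independently. For fixed $M$, Markov's inequality shows that their deficits sum to more than $(K+1)N$ with probability at most $2^{KN}q^{-(K+1)N}\le q^{-N}$. There are at most $q^{d^2}$ subspaces $M$. We can therefore fix maps for which
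$$0\le\sigma_1(M)-\frac1N\sum_{\theta=1}^N\dim\phi_\theta(M)\le K+1\qquad\text{for all }M\subseteq F. \tag{8}$$

### A.2.2 The source and a nonlinear code

Let the header $\Theta$ be uniform on $\{1,\dots,N\}$, written with $O(\log s)$ field symbols. Let $\xi$ be an independent, uniform linear functional on $E$. Define the payload $X=(X_1,\dots,X_K)\in F$ by
$$w\cdot X=\xi(\phi_\Theta(w))\qquad\text{for all }w\in F,$$
and put $U_k=(\Theta,X_k)$.

Given $U$, the encoder selects any functional $\xi'$ consistent with it. It sends the restriction of $\xi'$ to $C_v$ on link $v$, and it also sends $\Theta$ on the root link. Receiver $k$ learns $\Theta$ and the restriction of $\xi'$ to $E_k$, which determine $X_k$. This proves (a).

### A.2.3 From subspaces to sets

Let $M\subseteq M'$. The spaces $M\cap F_T$ and $M'\cap F_{T'}$ intersect in $M\cap F_{T\cap T'}$, and their sum lies in $M'\cap F_{T\cup T'}$. Thus
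$$\dim(M\cap F_T)+\dim(M'\cap F_{T'})\le\dim(M\cap F_{T\cap T'})+\dim(M'\cap F_{T\cup T'}).$$
Also $h(T)+h(T')\ge h(T\cap T')+h(T\cup T')$. It follows that, if $T$ attains the minimum (7) for $M$ and $T'$ attains it for $M'$, then $T\cup T'$ attains it for $M'$. Taking $M=M'$ shows that there is a largest minimizer, which we call $T_t(M)$. It has three properties.

1. If $M\subseteq M'$, then $T_t(M)\subseteq T_t(M')$, by the preceding argument.

2. If $F_k\subseteq M$, then $k\in T_t(M)$. Indeed, adding a missing $k$ to $T$ increases $\dim(M\cap F_T)$ by $\dim F_k$ and increases $ts\,h(T)$ by at most $\dim F_k$.

3. The function $t\mapsto\sigma_t(M)$ is continuous and piecewise linear, vanishes at $0$, and has slope $s\,h(T_t(M))$ except at finitely many points. Hence
$$\sigma_1(M)=s\int_0^1h(T_t(M))\,dt. \tag{9}$$

### A.2.4 From a linear code to a random plan

Consider linear codes of rate $R'$ whose error probabilities vanish as $n\to\infty$. For a subspace $M\subseteq F^n$, let $\eta(M)$ be the conditional entropy of $(w\cdot X^n)_{w\in M}$ given $\Theta^n$. With $\Phi=\phi_{\Theta_1}\oplus\dots\oplus\phi_{\Theta_n}$, we have
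$$\eta(M)=\mathbb E\dim\Phi(M).$$

Each link carries a linear function of $X^n$ plus a linear function of the headers. For a non-leaf vertex $v$, let $M_v\subseteq F^n$ be spanned by the payload parts of the rows of $A_u$, over all $u$ on the path from the root to $v$. These spaces do not depend on the headers. For a leaf, put $M_k=M_{k^-}+F_k^n$, and set $M_{0^-}=\{0\}$. Then
$$\eta(M_v)-\eta(M_{v^-})\le nR'_v+o(n)\qquad\text{for every }v. \tag{10}$$
For a non-leaf, this follows by counting rows. For a leaf $k$, the left side is the entropy of $X_k^n$ given the headers and the links above $k$, so it follows from Fano's inequality.

For $M\subseteq F^n$ and a time $i$, define
$$M^{(i)}=\{w_i:\ (w_1,\dots,w_n)\in M,\ \phi_{\Theta_j}(w_j)=0\text{ for all }j>i\}\subseteq F.$$
The space $\phi_{\Theta_i}(M^{(i)})$ consists of the $i$th components of those vectors of $\Phi(M)$ that vanish after time $i$. Therefore
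$$\dim\Phi(M)=\sum_{i=1}^n\dim\phi_{\Theta_i}(M^{(i)}).$$
The space $M^{(i)}$ depends only on later headers, so it is independent of $\Theta_i$ and (8) applies to it. Draw $i$ uniformly from $\{1,\dots,n\}$ and $t$ uniformly from $[0,1]$, independently of each other and of the headers. By (8) and (9),
$$0\le s\,\mathbb E\,h\big(T_t(M^{(i)})\big)-\frac{\eta(M)}n\le K+1. \tag{11}$$

The map $M\mapsto M^{(i)}$ preserves inclusions, and $F_k\subseteq M_k^{(i)}$. By properties 1 and 2, the sets $T_v=T_t(M_v^{(i)})$ form a plan for every outcome. By (10) and (11), its rates satisfy
$$s\,\mathbb E\,r_v\le R'_v+K+1+o(1).$$
Since $\mathcal R_{\rm plan}(h)$ is closed, (b) follows. □

# Appendix 3

**Proof of Lemma 4:**
For $L=1$, take one receiver, a one-dimensional space and $R=\lambda=1$.

For the induction step, put $x=1/c_L$. Take an instance of depth $L$ with rank function $h$, cover rate $R$ and weights $\lambda$ satisfying $\lambda\cdot R\le x+\epsilon/2$. Let $B=\lceil3/\min_v\lambda_v\rceil$. For a large integer $\tau$, define
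$$\zeta=1-1/\tau,\qquad m=\lceil x\tau\rceil,\qquad\gamma=\zeta^{-m}.$$
As $\tau\to\infty$ we have $\gamma\to e^x\le e$, so we may assume $\gamma\le3$ and $\tau>3$. For integers $i\ge1$ and $z\ge0$, put
$$\delta_i=\max\{1,\gamma\zeta^{i-1}\},\qquad\psi(z)=\sum_{i=1}^z\delta_i=z+\sum_{i=1}^m(\delta_i-\delta_{i+1})\min\{z,i\}.$$
The $\delta_i$ are rational, nonincreasing and equal to $1$ for $i>m$. Let $Q$ be a common denominator.

### A.3.1 The arrangement and its cover

Place $\tau^2$ copies of the given tree below a new root. The direct sum of $\tau^2$ copies of the given arrangement has rank function
$$g(T)=\sum_jh(T^j),$$
where $T^j$ is the part of $T$ in copy $j$.

For each $i$, there is a linear map from this direct sum to an $i$-dimensional space under which the arrangement has rank function $\min\{g,i\}$. Indeed, for each $T$ the required rank is attained outside the zero set of a nonzero polynomial in the entries of the map. There are finitely many $T$, and the field is infinite. Call the image the $i$th truncation.

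The new arrangement is the direct sum, receiver by receiver, of $Q$ copies of the arrangement with rank function $g$ and $Q(\delta_i-\delta_{i+1})$ copies of its $i$th truncation, for $i=1,\dots,m$. Its rank function is $Q\,\psi(g(T))$.

To cover it, assign to the root the ambient spaces of all the truncations. Their total dimension is
$$Q\sum_{i=1}^m(\delta_i-\delta_{i+1})\,i=Q(\psi(m)-m)=Q\big(\tau(\gamma-1)-m\big).$$
The old covers handle the untruncated summands, at rate $QR_v$ on each copy of $v$.

Give the root weight $1/(Q\tau)$, and give each copy of $v$ weight $\lambda_v/(Q\tau^2)$. The weighted rate of the cover is
$$\gamma-1-m/\tau+\lambda\cdot R. \tag{12}$$

### A.3.2 The cost of a plan

Consider any plan, and let $z=g(T_0)$. Its weighted rate is
$$\frac{\psi(z)}{\tau}+\frac1{\tau^2}\sum_j\Lambda_j,\qquad\Lambda_j=\sum_{v\text{ in copy }j}\lambda_v\big[\psi(g(T_v))-\psi(g(T_{v^-}))\big]\ge0 .$$
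If $z\ge3\tau$, the first term alone is at least $3\ge\gamma$.

Suppose that $z<3\tau$. Since $h$ is integer-valued, all but at most $3\tau$ copies satisfy $h(T_0^j)=0$. We claim that $\Lambda_j\ge\delta_{z+B}$ for each such copy.

**Case 1:** $g(T_v)\le z+B$ for every $v$ in the copy. The sets $T_v^j$ form a plan for the old instance. Its rates satisfy $r_v\le g(T_v)-g(T_{v^-})$; at the top vertex of the copy, this uses $h(T_0^j)=0$. Every increment of $\psi$ up to $z+B$ is at least $\delta_{z+B}$. Hence $\Lambda_j\ge\delta_{z+B}\,\lambda\cdot r\ge\delta_{z+B}$.

**Case 2:** $g(T_v)>z+B$ for some $v$ in the copy. The increments of $\psi$ along the path to $v$ sum to more than $B$. Hence $\Lambda_j\ge B\min_v\lambda_v\ge3\ge\delta_{z+B}$.

Now $\psi(z)/\tau\ge\gamma(1-\zeta^z)$ and $\delta_{z+B}\ge\gamma\zeta^{z+B}$. The weighted rate of the plan is therefore at least
$$\gamma(1-\zeta^z)+(1-3/\tau)\,\gamma\zeta^{z+B}\ \ge\ \gamma\,\zeta^B(1-3/\tau). \tag{13}$$
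The right side of (13) is also a lower bound when $z\ge3\tau$.

Divide all weights by the right side of (13). Every plan then has weighted rate at least $1$. As $\tau\to\infty$, with $B$ fixed, (12) shows that the weighted rate of the cover tends to
$$\frac{e^x-1-x+\lambda\cdot R}{e^x}\le1-e^{-x}+\frac\epsilon2=\frac1{c_{L+1}}+\frac\epsilon2 .$$
A sufficiently large $\tau$ completes the induction. □
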